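\documentclass[10pt]{article}
\usepackage{amssymb,amsthm,amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\eff}{eff}
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{A Marchenko--Pastur Barrier for Experimental Designs\\ in Last-Mile Delivery}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The $p={m\choose 2}$ travel costs between $m$ delivery zones can be studied by observing the total costs of $n$ Hamiltonian circuits. Rios and Xu choose these circuits by Bayesian $D$-optimality, using algorithms that exchange adjacent zones. We determine how far such algorithms can go when $m\to\infty$, $n\ge p$, $n/p\to c<\infty$, and the edges share a fixed prior variance. A random design has limiting $D$-efficiency $\psi(c)=e^{-1}(c/(c-1))^{c-1}$, which is $1/e$ at $c=1$. For every fixed $\eta>0$, with high probability, no sequence of $m^{4-\eta}$ adjacent exchanges from a random start improves this limit. The exponent 4 is sharp: for integer $c$ and $n\ge cp$, efficiency tending to one is reachable in $O(m^4)$ exchanges. We also prove that $\psi(c)$ is the limiting efficiency of the best feasible design when, on each test day, the zones are independently assigned to at least $m^\eta$ equally likely time slots, or the roads are independently open with probability $m^{-\eta}$, $\eta<1$. These upper bounds follow from a determinant inequality for spread distributions on sparse binary matrices, which assumes no independence.
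\end{abstract}

\section{Introduction}

A delivery company that adopts a new technology, such as trucks assisted by drones, has little data on its travel costs. It can learn about them by driving test routes and recording the total cost of each. Every test occupies a vehicle for a whole route, so it matters how much a carefully chosen set of routes gains over a random one.

Rios and Xu (2024) formulated this choice as a Bayesian $D$-optimal design problem on Hamiltonian circuits. They proved that the full design is optimal for concave, permutation invariant criteria, and they constructed optimal half fractions. For affordable run sizes, they proposed simulated annealing and the bubble sorting algorithm of Lin and Peng (2019). Both repeatedly exchange two adjacent zones in one route. With ${m\choose2}+1$ runs, bubble sorting gave median efficiencies of $0.963$, $0.919$ and $0.875$ for $m=6$, $8$ and $10$. Zheng and Rios (2024) reported a similar decline for a directed model. The problem of interest is what these methods can achieve for many zones, and what any method can achieve when test routes must respect daily constraints.

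Existing theory mostly gives guarantees from below. Sampling from an optimal design measure yields efficiency at least $1/e$ (Nikolov, 2015; Singh and Xie, 2020). With $n$ runs and $p$ parameters, local optima of Fedorov's method, which replaces whole runs, have efficiency at least about $1-p/n$ (Madan et al., 2019; Lau and Zhou, 2022). The last two papers also give bad examples for local search under other criteria, using specially built candidate sets. For independent runs, the spectrum of the information matrix is described by the law of Marchenko and Pastur (1967); see also Bai and Zhou (2008). None of these results bounds from above the efficiency of circuits that have been optimized jointly.

The difficulty is that optimization destroys independence. After $m^{4-\eta}$ exchanges, with $\eta$ small, each route can be any of roughly $m^{(1-\eta)m}$ circuits, and it need not share a single edge with its starting route. The routes may also have been matched to each other in arbitrary ways.

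In this paper, we show that one weak property is enough to control the determinant. Suppose that any $s$ prescribed entries of the model matrix all equal one with probability at most $m^{-\eta s}$. Then, for a fixed common prior variance and $n\ge p$ of order $p$, the design is asymptotically no better than a random one. The property survives $m^{4-\eta}$ adjacent exchanges from a random start, apart from a negligible set of entries. It also applies to routes constrained by random time slots or road closures. In each case the bound is attained, so we obtain the exact limiting efficiency. Proofs are given in the Appendix.

\section{Problem Formulation}

Let $p={m\choose2}$. A design $D$ is a list of $n$ permutations of the $m$ zones, with repeats allowed, each read as a Hamiltonian circuit. The rows of the $n\times p$ matrix $X_D$ are the edge indicators of these circuits. The model is $y=X_D\beta+\text{noise}$, with a normal prior on $\beta$ of precision $R=\rho I$, and the Bayesian $D$-criterion is $\phi(D)=|X_D^TX_D+\rho I|$.

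Let $M_f$ be the moment matrix of the full design. By Theorem 2 of Rios and Xu (2024) and the spectrum of the line graph of $K_m$, the eigenvalues of $M_f/m$ are
\begin{equation}\label{spec}
m/p\ \text{ (once)},\qquad 0\ \text{ ($m-1$ times)},\qquad 1/p\ \text{ ($p-m$ times)}.
\end{equation}
The relative efficiency is
\[
\eff(D)=\left(\frac{|X_D^TX_D+\rho I|}{|nM_f+\rho I|}\right)^{1/p},
\]
which is at most one by their Corollary 1. All statements about efficiency are made under the assumption
\begin{equation}\label{regime}
m\to\infty,\qquad n\ge p,\qquad n/p\to c\in[1,\infty),\qquad \rho>0\text{ fixed}.
\end{equation}
The numerical values quoted in Section 1 correspond instead to $\rho=0.01n$. Under that convention the prior eventually dominates and every design has efficiency tending to one, which is why we hold the prior fixed.

A \emph{random design} has independent uniform rows. The depot may be held in the first position, since this does not change the law of the circuits. An \emph{adjacent exchange} swaps two consecutive entries of one row.

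For $c,t>0$ and an $n\times p$ matrix $X$, define
\begin{align}
L_t(X)&=\frac1p\log\Big|I+\frac tmX^TX\Big|,\nonumber\\
\Psi(c,t)&=\min_{a,b>0}\big\{c(a-1-\log a)+(b-1-\log b)+ctab\big\}.\label{Psi}
\end{align}
The function $\Psi$ is the integral of $\log(1+tx)$ against the Marchenko--Pastur law with mean $c$; compare Verd\'u and Shamai (1999). The minimizer satisfies $ctab=1-b=c(1-a)$, so
\[
\Psi(c,t)-\log(ct)=b-1-\log(1-b)-(c-1)\log a.
\]
If $c\ge1$ and $t\to\infty$, then $b\to0$ and $a\to(c-1)/c$. Therefore
\begin{equation}\label{limit}
\Psi(c,t)-\log(ct)\longrightarrow\log\psi(c),\qquad
\psi(c)=\frac1e\Big(\frac c{c-1}\Big)^{c-1},\quad \psi(1)=\frac1e .
\end{equation}
Since $L_t(X)-\log t$ decreases in $t$, (\ref{spec}) gives, for each fixed $t$ and uniformly in $D$,
\begin{equation}\label{reduce}
\log\eff(D)=L_{m/\rho}(X_D)-\log(cm/\rho)+o(1)\le L_t(X_D)-\log(ct)+o(1).
\end{equation}
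To bound the efficiency by $\psi(c)$, it is thus enough to bound $L_t$ by $\Psi(c,t)$ for every fixed $t$.

\section{Proposed Methods}

\subsection{Bounding the Determinant of Spread Designs}

We identify a binary matrix with the set of cells in which it equals one. A random binary matrix $X$ is \emph{$\kappa$-spread} if $\Pr(S\subseteq X)\le\kappa^{|S|}$ for every set $S$ of cells. This notion comes from the study of thresholds (Talagrand, 2010; Frankston et al., 2021). Our main result is the following.

\begin{theorem}\label{main}
Fix $c,t,\eta,\varepsilon>0$, and let $n/p\to c$. There is a $\gamma>0$ such that the following holds for all large $m$. If $X$ is an $m^{-\eta}$-spread $n\times p$ binary matrix with at most $m$ ones in each row, then
\[
\Pr\big(L_t(X)>\Psi(c,t)+\varepsilon\big)\le\exp(-\gamma m^3\log m).
\]
\end{theorem}

The bound $\Psi(c,t)$ does not depend on $\eta$. The spectrum of $X$ need not follow the Marchenko--Pastur law; for example, every row may be duplicated. Theorem \ref{main} says that no dependence compatible with spreadness can raise $L_t$ in the limit.

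The proof first divides the ones of $X$ into clusters of bounded size. It then shows that giving the clusters independent random signs hardly changes the spectrum. Otherwise, a small sample of the ones would confine a much larger number of them to a short list of cells, which spreadness forbids. Describing such a list by a small sample is the idea behind the container method (Balogh et al., 2015; Saxton and Thomason, 2015). Finally, the randomly signed matrix is handled by the matrix Dyson equation (Helton et al., 2007) and a convexity argument. This last step is closely related to the determinant formula of Mai and Speicher (2024) for matrix-valued semicircular elements.

\subsection{Efficiency of Random and Structured Designs}

Two benchmarks are needed to show that the consequences of Theorem \ref{main} are sharp.

\begin{lemma}\label{random}
Under (\ref{regime}), the efficiency of a random design converges in probability to $\psi(c)$.
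\end{lemma}

\begin{lemma}\label{affine}
Under (\ref{regime}), if $c$ is an integer and $n\ge cp$, there are designs whose efficiency tends to one.
\end{lemma}

Both rest on standard ideas. Lemma \ref{random} uses the usual resolvent argument, as in Bai and Zhou (2008), with an extra step for the small eigenvalues. Lemma \ref{affine} folds an affine plane by an involution, a device familiar from semi-biplanes and extremal graphs (Hughes, 1978; F\"uredi, 1996).

\section{Results}

\subsection{Limits of Adjacent Exchange Algorithms}

\begin{theorem}\label{swap}
Assume (\ref{regime}), and fix $\eta,\varepsilon>0$. There is a $\gamma>0$ such that, for all large $m$, a random design $D^{(0)}$ has the following property with probability at least $1-\exp(-\gamma m^3\log m)$. Every design $D$ obtainable from $D^{(0)}$ by at most $m^{4-\eta}$ adjacent exchanges satisfies
\[
\eff(D)\le\psi(c)+\varepsilon .
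\]
\end{theorem}

Theorem \ref{swap} covers every rule for choosing the exchanges, including rules with unlimited computing time. Any design can be reached in $n{m\choose2}=O(m^4)$ exchanges, so Lemma \ref{affine} shows that the exponent 4 cannot be increased. In the setting of that lemma, a fixed small gain over the random start needs as many exchanges, up to a factor $m^{o(1)}$, as reaching a nearly optimal design. The order $m^3\log m$ is also best possible there when $\psi(c)+\varepsilon<1$, since there are only $\exp(O(m^3\log m))$ designs.

\begin{corollary}\label{algs}
Assume (\ref{regime}), and fix $\eta>0$. Run one of the following procedures from each of $\exp(o(m^3\log m))$ random designs, and return the best design seen.
\begin{enumerate}
\item[(a)] Any procedure that performs at most $m^{4-\eta}$ adjacent exchanges.
\item[(b)] Bubble sorting with no limit on the iterations, where an exchange is accepted only if it multiplies $\phi$ by at least $1+m^{-2+\eta}$.
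\item[(c)] Simulated annealing for $\exp(o(m^3\log m))$ steps, where step $s$ proposes an adjacent exchange $D\to D'$ at a uniformly chosen row and permitted position, and accepts it with probability $\min\{1,(s+1)^{\eff(D')-\eff(D)}\}$.
\end{enumerate}
Then the efficiency of the returned design converges in probability to $\psi(c)$.
\end{corollary}

Part (a) applies to Algorithms 2 and 3 of Rios and Xu (2024) within the stated budget. Part (b) is their Algorithm 2 with a small tolerance. Part (c) is their Algorithm 3, with the criterion on the efficiency scale and the sign of the exponent chosen to favor improvements, as their text describes.

\subsection{Optimal Efficiency under Delivery Constraints}

If the test routes also serve customers, the experimenter cannot choose them freely. We consider two models in which run $i$ takes place on day $i$, and the constraints for all days are revealed before the design is chosen.

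\begin{theorem}\label{constraints}
Assume (\ref{regime}), and fix $0<\eta<1$. Consider either of the following constraints.
\begin{enumerate}
\item[(a)] \textbf{Time slots.} On each day, each zone other than the depot independently receives a uniform slot in $\{1,\dots,W\}$, where $W\ge m^\eta$. The route leaves the depot and visits the zones in nondecreasing order of slots.
\item[(b)] \textbf{Road closures.} On each day, each edge is independently open with probability $m^{-\eta}$. The route uses only open edges.
\end{enumerate}
Then a feasible design exists with probability tending to one, and the maximum of $\eff(D)$ over all feasible designs converges in probability to $\psi(c)$.
\end{theorem}

Theorem \ref{constraints} places no restriction on the algorithm. With $m^{0.01}$ slots, the experimenter may still arrange groups of about $m^{0.99}$ zones in any order. Nevertheless, the best arrangement is asymptotically no more efficient than a random one. Table \ref{tab} gives the limits at the run sizes used in the efficiency comparison of Rios and Xu (2024).

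\begin{table}[!ht]
\centering
\caption{Limiting Relative $D$-efficiencies for Fixed $\rho$}\label{tab}
\begin{tabular}{lccc}
\hline\hline
 & $n=p+1$ & $n=2p+1$ & $n=3p+1$\\
\hline
Random design & 0.368 & 0.736 & 0.828\\
Best within $m^{4-\eta}$ adjacent exchanges of it & 0.368 & 0.736 & 0.828\\
Best under either constraint of Theorem \ref{constraints} & 0.368 & 0.736 & 0.828\\
Best unrestricted design & 1 & 1 & 1\\
\hline\hline
\end{tabular}
\end{table}

\section{Conclusion}

Under (\ref{regime}), this paper identifies the limiting efficiency available within $m^{4-\eta}$ adjacent exchanges of a random design, and shows that the exponent is sharp. The same value is the optimum under two models of random delivery constraints. For large unconstrained problems, these results support starting the search from a structured design.

The results are asymptotic, and they do not conflict with the good performance of bubble sorting for $m\le10$. They also leave several questions open. We have not shown that bubble sorting with zero tolerance stops within $m^{4-\eta}$ exchanges, and Theorem \ref{swap} does not cover long-range moves such as reversing a segment. We do not know whether $m^{4-\eta}$ can be replaced by $o(m^4)$. Unequal prior variances would also be of interest.

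\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Alweiss, R., Lovett, S., Wu, K., and Zhang, J. (2021). Improved bounds for the sunflower lemma. \emph{Ann. Math.}, 194.
\item Bai, Z. and Zhou, W. (2008). Large sample covariance matrices without independence structures in columns. \emph{Statist. Sinica}, 18.
\item Baker, R. C., Harman, G., and Pintz, J. (2001). The difference between consecutive primes, II. \emph{Proc. London Math. Soc.}, 83.
\item Balogh, J., Morris, R., and Samotij, W. (2015). Independent sets in hypergraphs. \emph{J. Amer. Math. Soc.}, 28.
\item Bandeira, A. S. and van Handel, R. (2016). Sharp nonasymptotic bounds on the norm of random matrices with independent entries. \emph{Ann. Probab.}, 44.
\item Diaconis, P. and Shahshahani, M. (1981). Generating a random permutation with random transpositions. \emph{Z. Wahrsch. Verw. Gebiete}, 57.
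\item Frankston, K., Kahn, J., Narayanan, B., and Park, J. (2021). Thresholds versus fractional expectation-thresholds. \emph{Ann. Math.}, 194.
\item F\"uredi, Z. (1996). New asymptotics for bipartite Tur\'an numbers. \emph{J. Combin. Theory A}, 75.
\item Helton, J. W., Rashidi Far, R., and Speicher, R. (2007). Operator-valued semicircular elements: solving a quadratic matrix equation with positivity constraints. \emph{Int. Math. Res. Not.}
\item Hughes, D. R. (1978). Biplanes and semi-biplanes. In \emph{Combinatorial Mathematics}, Lecture Notes in Math., 686.
\item Lau, L. C. and Zhou, H. (2022). A local search framework for experimental design. \emph{SIAM J. Comput.}, 51.
\item Lin, D. K. J. and Peng, J. (2019). Order-of-addition experiments: a review and some new thoughts. \emph{Quality Engineering}, 31.
\item Madan, V., Singh, M., Tantipongpipat, U., and Xie, W. (2019). Combinatorial algorithms for optimal design. \emph{Proc. COLT}.
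\item Mai, T. and Speicher, R. (2024). Fuglede--Kadison determinants of matrix-valued semicircular elements and capacity estimates. arXiv:2406.15922.
\item Marchenko, V. A. and Pastur, L. A. (1967). Distribution of eigenvalues for some sets of random matrices. \emph{Math. USSR-Sbornik}, 1.
\item Nikolov, A. (2015). Randomized rounding for the largest simplex problem. \emph{Proc. STOC}.
\item P\'osa, L. (1976). Hamiltonian circuits in random graphs. \emph{Discrete Math.}, 14.
\item Rios, N. and Xu, J. (2024). Experimental designs for optimizing last-mile delivery. arXiv:2410.17392.
\item Saxton, D. and Thomason, A. (2015). Hypergraph containers. \emph{Invent. Math.}, 201.
\item Singh, M. and Xie, W. (2020). Approximation algorithms for $D$-optimal design. \emph{Math. Oper. Res.}, 45.
\item Talagrand, M. (2010). Are many small sets explicitly small? \emph{Proc. STOC}.
\item Verd\'u, S. and Shamai, S. (1999). Spectral efficiency of CDMA with random spreading. \emph{IEEE Trans. Inform. Theory}, 45.
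\item Zheng, J. and Rios, N. (2024). Exact designs for order-of-addition experiments under a transition-effect model. arXiv:2411.03504.
\end{list}}

\appendix
\section{Appendix - Proofs}

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms. Put $N=n+p$ and $F(Y)=p^{-1}\log|I+tY^TY|$, so that $L_t(X)=F(X/\sqrt m)$. Throughout, $m$ is large; in particular, $n\le2cp$ and $np+1\le m^{9/2}$. Implied constants may depend on all fixed parameters.

\begin{lemma}\label{tools}
\begin{enumerate}
\item[(a)] $|F(Y)-F(Y')|\le\sqrt{t/p}\,\|Y-Y'\|_F$. If $\|Y\|_F^2,\|Y'\|_F^2\le n$ and $Y-Y'$ has rank at most $\nu p$, then $|F(Y)-F(Y')|\le\nu\log(1+2ct/\nu)$.
\item[(b)] Let $Z$ be a symmetric $N\times N$ matrix whose entries on and above the diagonal are independent, centered and bounded by $\lambda/\sqrt m$. Suppose at most $Bm$ entries of each row are not identically zero, where $B\ge1$. Then $\|Z\|\le C_1\lambda\sqrt B$ except with probability $Ne^{-m}$, where $C_1$ is an absolute constant.
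\item[(c)] If $Z$ is a sum of independent centered real variables bounded by $\lambda$, then $\Pr(Z\ge-2\lambda)\ge1/16$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The map $s\mapsto\log(1+ts^2)$ is $\sqrt t$-Lipschitz, so the first claim follows from Mirsky's inequality for singular values. By interlacing, a perturbation of rank $j$ changes $pF$ by at most the sum of its $j$ largest terms for one of the two matrices. By concavity, this is at most $j\log(1+tn/j)$, which increases in $j$.

(b) Bandeira and van Handel (2016, Corollary 3.12 and Remark 3.13) prove that $\Pr(\|Z\|\ge C\sigma+s)\le N\exp(-s^2/(C\sigma_*^2))$ for an absolute $C$. Here $\sigma^2$ bounds the sum of the variances in each row, and $\sigma_*$ bounds the entries. Take $\sigma=\lambda\sqrt B$, $\sigma_*=\lambda/\sqrt m$ and $s=\sqrt C\lambda$.

(c) Let $\sigma^2=\E Z^2$. If $\sigma\le\lambda$, use Chebyshev's inequality. Otherwise $\E Z^4\le3\sigma^4+\lambda^2\sigma^2\le4\sigma^4$, so H\"older's inequality gives $\E|Z|\ge\sigma/2$. Then $\E Z_+\ge\sigma/4$, and $\Pr(Z>0)\ge(\E Z_+)^2/\sigma^2\ge1/16$.
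\end{proof}

\noindent\textbf{Setting for Lemmas \ref{clusters}--\ref{dyson}.}
Fix $\eta\in(0,1]$, $B\ge1$, $\Lambda\ge1$ and an integer $\ell\ge1$. Let $Q$ be a nonrandom orthogonal projection of $\mathbb R^p$. Let $\Omega$ be an $m^{-\eta}$-spread binary matrix with at most $m$ ones per row and at most $Bm$ ones per column. Put $Y=\Omega/\sqrt m$, and assume that $\|YQ\|\le\Lambda$ always. Set
\[
k=\lceil20/\eta\rceil,\qquad \Lambda_1=\Lambda+2kC_1\sqrt B,\qquad \zeta=\eta/(100\ell).
\]
Notice that $k$ and $\Lambda_1$ do not depend on $\ell$.

Let $V$ be the disjoint union of the row and column indices, so $|V|=N$. A cell is a pair $\{r,e\}\subset V$, with $r$ a row and $e$ a column. For a graph $\Gamma$ on $V$, two cells are \emph{$\Gamma$-close} if they can be written as $\{i,j\}$ and $\{i',j'\}$, with $i'$ equal or adjacent to $i$, and $j'$ equal or adjacent to $j$.

\begin{lemma}\label{clusters}
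With probability tending to one, $\Omega$ has a partition into clusters of at most $k$ cells with the following property. For every graph $\Gamma$ of maximum degree at most $m^{11\zeta}$, only $O(m^{3-\zeta})$ cells of $\Omega$ are $\Gamma$-close to a cell in another cluster.
\end{lemma}

\begin{proof}
Each graph on $V$ divides $\Omega$ into connected components under closeness. Let $\Delta=m^{13\zeta}$. We first show that, with probability tending to one, for every graph of maximum degree at most $\Delta-1$, fewer than $m^{5/2}$ cells lie in components of size greater than $k$.

There are at most $(N+1)^{N\Delta}=\exp(o(m^{5/2}))$ such graphs. Fix one. A set of $s$ cells whose components all have size greater than $k$ is specified by a rooted spanning forest. There are at most $4^s$ shapes, $(np)^{s/k}$ choices of roots, and $\Delta^2$ choices for each remaining cell. Since $26\zeta+9/(2k)\le0.485\eta$, there are at most $m^{\eta s/2}$ such sets. Each lies in $\Omega$ with probability at most $m^{-\eta s}$. Summing over $s\ge m^{5/2}$ and over the graphs proves the claim.

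Now start with the empty graph $\Gamma_0$. As long as adding some graph of maximum degree at most $m^{11\zeta}$ reduces the number of components by more than $m^{3-\zeta}$, add it to $\Gamma_0$. Since $|\Omega|\le nm$, this stops after $O(m^\zeta)$ steps, and the final degrees are at most $\Delta-1$. Take as clusters the components of size at most $k$, and make each remaining cell a cluster by itself.

Adding a further $\Gamma$ merges at most $2m^{3-\zeta}$ components with others. Hence at most $2km^{3-\zeta}+m^{5/2}$ cells are $\Gamma$-close to another cluster.
\end{proof}

A \emph{signing} of $\Omega$ is a symmetric matrix $H$ indexed by $V$, with entries $\pm m^{-1/2}$ on the cells of $\Omega$ and zeros elsewhere. Let $P=\mathrm{diag}(I_n,Q)$ and $\widehat H=PHP$, with the convention $\widehat H^0=P$. Call $H$ \emph{tame} if $\|\widehat H\|\le\Lambda_1$. For $\omega\in\Omega$, let $H_\omega$ be $H$ with the cluster of $\omega$ set to zero. Then $\|H-H_\omega\|\le k/\sqrt m$, so for tame $H$,
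\begin{equation}\label{remove}
\|\widehat H^h-\widehat H_\omega^h\|=O(m^{-1/2}),\qquad 0\le h\le\ell .
\end{equation}
The next lemma is the central step.

\begin{lemma}\label{cavity}
With probability tending to one, the following holds for every tame signing $H$ and every $1\le h\le\ell$. All but $O(m^{3-\zeta})$ cells $\omega=\{r,e\}\in\Omega$ satisfy
\begin{equation}\label{small}
|(\widehat H_\omega^h)_{re}|\le m^{-1/2-\zeta}.
\end{equation}
\end{lemma}

\begin{proof}
Put $\delta=m^{-3\zeta}$ and $\theta=m^{-5\zeta}$.

\emph{Step 1: a nonrandom family of lists.} Consider products $U=\widehat H_1\cdots\widehat H_h$ with $h\le\ell$, where each $H_s$ is a symmetric matrix supported on at most $2\delta nm$ arbitrary cells, with nonzero entries $\pm1/(\delta\sqrt m)$. Call such a product admissible if $\|U\|\le\delta^{-2\ell}$, and define
\[
C(U)=\big\{\{r,e\}:|U_{re}|\ge\tfrac12m^{-1/2-\zeta}\big\}.
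\]
For admissible $U$, we have $|C(U)|\le4m^{1+2\zeta}N\delta^{-4\ell}\le m^{3+\eta/2}$. With $z=\lceil m^{3-2\zeta}\rceil$, spreadness gives
\[
\Pr(|\Omega\cap C(U)|\ge z)\le\big(e\,m^{3+\eta/2}m^{-\eta}/z\big)^z\le e^{-z}.
\]
There are only $\exp(O(m^{3-3\zeta}\log m))$ admissible products. Thus, with probability tending to one,
\begin{equation}\label{lists}
|\Omega\cap C(U)|\le m^{3-2\zeta}\quad\text{for every admissible }U.
\end{equation}
Fix an $\Omega$ satisfying (\ref{lists}) and Lemma \ref{clusters}, a tame signing $H$, and $h$.

Join distinct $i,j\in V$ in $\Gamma$ if $|(\widehat H^s)_{ij}|>\theta$ for some $0\le s<h$. The rows of these powers have bounded Euclidean norm, so $\Gamma$ has maximum degree $O(\theta^{-2})\le m^{11\zeta}$. Let $\mathcal B$ be the set of cells of $\Omega$ that violate (\ref{small}) and are not $\Gamma$-close to another cluster. By Lemma \ref{clusters}, it suffices to bound $|\mathcal B|$.

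\emph{Step 2: sampling.} Draw $h$ independent samples from $\Omega$, each retaining every cell independently with probability $\delta$. Let $H_s$ be $H/\delta$ restricted to sample $s$, and let $U=\widehat H_1\cdots\widehat H_h$. Probabilities now refer to these samples. By the Chernoff bound and Lemma \ref{tools}(b), with probability $1-o(1)$ every sample has at most $2\delta nm$ cells and $\|\widehat H_s\|=O(1/\delta)$. In that case $U$ is admissible.

Fix $\omega=\{r,e\}\in\mathcal B$; the estimates below are uniform in $\omega$. Let $A=\widehat H_\omega$, and define $A_s$ like $\widehat H_s$, but with the cluster of $\omega$ deleted. Then $\E A_s=A$, and with probability $1-o(1)$ all these matrices have norm at most $\delta^{-2}$. For vectors $v,w$ in the range of $P$,
\begin{equation}\label{linear}
\sqrt m\,v^T(A_s-A)w=\sum_{\{i,j\}}\pm(\xi_{ij}/\delta-1)(v_iw_j+v_jw_i).
\end{equation}
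The sum is over the cells of $\Omega$ outside the cluster of $\omega$, and the $\xi_{ij}$ are the indicators of sample $s$.

We claim that, with probability $1-o(1)$,
\begin{equation}\label{prefix}
\text{every entry of }A_1\cdots A_s-\widehat H^s\text{ has absolute value at most }2\theta\quad(1\le s\le h).
\end{equation}
Indeed,
\[
A_1\cdots A_s-A^s=\sum_{g=1}^sA_1\cdots A_{g-1}(A_g-A)A^{s-g}.
\]
Condition on the samples before $g$, and suppose their norm bounds hold. An entry of term $g$ has the form $v^T(A_g-A)w$ with $\|v\|\|w\|\le\delta^{-2\ell}$. Also $\sum(v_iw_j+v_jw_i)^2\le2\|v\|^2\|w\|^2$. By Hoeffding's inequality, this entry exceeds $\theta/\ell$ in absolute value with probability at most
\[
2\exp(-m\theta^2\delta^{4\ell+2}/\ell^2)\le2\exp(-\sqrt m).
\]
A union bound and (\ref{remove}) give (\ref{prefix}).

\emph{Step 3: the list contains $\omega$ with probability bounded below.} Let
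\[
Z_s=\sqrt m\,(A_1\cdots A_sA^{h-s})_{re},\qquad 0\le s\le h.
\]
Then $|Z_0|>m^{-\zeta}$. Condition on the first $s-1$ samples, and suppose (\ref{prefix}) holds up to $s-1$. The increment $Z_s-Z_{s-1}$ is the sum (\ref{linear}), where $v^T$ is row $r$ of $A_1\cdots A_{s-1}P$ and $w$ is column $e$ of $PA^{h-s}$. Entry by entry, these vectors are within $2\theta$ of row $r$ of $\widehat H^{s-1}$ and column $e$ of $\widehat H^{h-s}$.

No cell $\{i,j\}$ in the sum is $\Gamma$-close to $\omega$. Hence, in each of $v_iw_j$ and $v_jw_i$, one factor is at most $3\theta$ in absolute value and the other is $O(1)$. Every summand is therefore $O(\theta/\delta)=O(m^{-2\zeta})$. By Lemma \ref{tools}(c), with conditional probability at least $1/16$,
\[
\mathrm{sign}(Z_0)(Z_s-Z_{s-1})\ge-O(m^{-2\zeta}).
\]
Applying this for $s=1,\dots,h$ gives $|Z_h|\ge\frac12m^{-\zeta}$ with probability at least $16^{-h}-o(1)$.

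Except with probability $kh\delta=o(1)$, no sample meets the cluster of $\omega$, and then $Z_h=\sqrt m\,U_{re}$. So, with probability at least $16^{-h}-o(1)$, the product $U$ is admissible and $\omega\in C(U)$. Summing over $\omega\in\mathcal B$ and using (\ref{lists}) yields $|\mathcal B|=O(m^{3-2\zeta})$.
\end{proof}

Now fix an $\Omega$ satisfying Lemmas \ref{clusters} and \ref{cavity}. For a cluster $\alpha$, let $K_\alpha$ be the symmetric matrix with entries $m^{-1/2}$ on its cells and zeros elsewhere. It has rank at most $2k$ and norm at most $k/\sqrt m$. For $0\le\tau\le1/2$, let
\[
H(\tau)=\sum_\alpha\sigma_\alpha K_\alpha,
\]
where the $\sigma_\alpha$ are independent signs with $\Pr(\sigma_\alpha=-1)=\tau$. Let $Y^\sigma$ be the $n\times p$ block of $H(1/2)$.

The matrix $H(\tau)-(1-2\tau)H(0)$ is a sum of $k$ matrices, each using at most one cell from each cluster. Lemma \ref{tools}(b) applies to each of them with $\lambda=2$. Therefore, for each $\tau$, except with probability $kNe^{-m}$,
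\begin{equation}\label{tame}
\|H(\tau)-(1-2\tau)H(0)\|\le2kC_1\sqrt B,\quad\text{and hence $H(\tau)$ is tame.}
\end{equation}
Since $\|H(\tau)\|\le B\sqrt m$ always, the exceptional event contributes negligibly to all the expectations below.

\begin{lemma}\label{flip}
For every positive integer $d$ with $2d\le\ell$,
\[
\tr(QY^TYQ)^d=\E\tr\big(Q(Y^\sigma)^TY^\sigma Q\big)^d+o(p).
\]
\end{lemma}

\begin{proof}
Let $h=2d-1$ and $f(H)=\tr\widehat H^{h+1}$. The two traces in the statement are $f(H(0))/2$ and $f(H(1/2))/2$. Write $H=H(\tau)$ and $H_{-\alpha}=H-\sigma_\alpha K_\alpha$. Then
\[
\frac d{d\tau}\E f(H)=\sum_\alpha\E\big[f(H_{-\alpha}-K_\alpha)-f(H_{-\alpha}+K_\alpha)\big].
\]
Expand in $K_\alpha$, with $H$ tame. Terms of even degree cancel, and terms of degree at least three are $O(m^{-3/2})$ for each of the $O(m^3)$ clusters. The linear terms sum to
\[
-\frac{4(h+1)}{\sqrt m}\sum_{\omega=\{r,e\}\in\Omega}(\widehat H_\omega^h)_{re}.
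\]
Cells satisfying (\ref{small}) contribute $O(m^{2-\zeta})$. For the other $O(m^{3-\zeta})$ cells, use (\ref{remove}), the Cauchy--Schwarz inequality and $\|\widehat H^h\|_F=O(m)$. Their contribution is
\[
O\big(m^{-1/2}(m^{(3-\zeta)/2}\,m+m^{3-\zeta}m^{-1/2})\big)=O(m^{2-\zeta/2}).
\]
Integrating over $0\le\tau\le1/2$ proves the lemma.
\end{proof}

\begin{lemma}\label{dyson}
$\E F(Y^\sigma)\le\Psi(c,t)+o(1)$.
\end{lemma}

\begin{proof}
Write $H=H(1/2)$ and $\mathcal S(A)=\sum_\alpha K_\alpha AK_\alpha$. For $0\le u\le\sqrt t$, let $G=(I-\mathrm iuH)^{-1}$, where $\mathrm i^2=-1$, so that $\|G\|\le1$. Since $H$ and $-H$ have the same law,
\[
M=M_u:=\E G=\E(I+u^2H^2)^{-1}.
\]
This matrix is real, positive definite and block diagonal. By (\ref{tame}), the matrices $M$, $M^{-1}$, $dM/du=\E[\mathrm iGHG]$ and $\mathcal S(I)=\E H^2$ all have norm $O(1)$.

\emph{Step 1: an approximate Dyson equation.} Let $G^\alpha$ be $G$ with $\sigma_\alpha$ reversed. The resolvent identity gives
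\begin{equation}\label{res}
G-G^\alpha=2\mathrm iu\sigma_\alpha GK_\alpha G^\alpha,\qquad\|G-G^\alpha\|=O(m^{-1/2}).
\end{equation}
If $v^T$ is row $i$ of $G$ and $w$ is column $j$, then
\[
|(G-G^\alpha)_{ij}|=O\big(|v^TK_\alpha w|+m^{-1/2}\|K_\alpha v\|\big).
\]
The clusters are disjoint, so $\sum_\alpha|v^TK_\alpha w|^2\le2k/m$. Also $\sum_\alpha\|K_\alpha v\|^2\le\|\mathcal S(I)\|$. The Efron--Stein inequality now gives $\E|G_{ij}-M_{ij}|^2=O(1/m)$. As $K_\alpha$ involves at most $2k$ indices,
\begin{equation}\label{conc}
\E\|K_\alpha(G-M)K_\alpha\|_*=O(m^{-3/2}).
\end{equation}
We have $G=I+\mathrm iuHG$ and $\E[\sigma_\alpha G]=\frac12\E[\sigma_\alpha(G-G^\alpha)]$. Together with (\ref{res}), these give
\[
M=I-u^2\sum_\alpha\E[K_\alpha GK_\alpha G^\alpha].
\]
Replace the middle factor $G$ by $M$, using (\ref{conc}) and $\|G^\alpha\|\le1$. Since $\E G^\alpha=M$, we obtain
\begin{equation}\label{mde}
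\|M-I+u^2\mathcal S(M)M\|_*=O(u^2m^{3/2}).
\end{equation}

\emph{Step 2: a formula for the determinant.} Let $\Phi(u)=\frac12\E\log|I+u^2H^2|$, so that $\Phi(\sqrt t)=p\,\E F(Y^\sigma)$. By (\ref{mde}),
\[
\Phi'(u)=(N-\tr M)/u=u\tr(M\mathcal S(M))+O(m^{3/2}).
\]
For positive definite $A$, define
\[
J_u(A)=\tr A-N-\log|A|+\tfrac12u^2\tr(A\mathcal S(A)).
\]
Its gradient at $M$ is $I-M^{-1}+u^2\mathcal S(M)$, which has nuclear norm $O(m^{3/2})$ by (\ref{mde}). Hence $\frac d{du}J_u(M_u)=\Phi'(u)+O(m^{3/2})$. Both functions vanish at zero, so
\[
\Phi(u)=J_u(M_u)+O(m^{3/2}).
\]

\emph{Step 3: convexity.} Take $u=\sqrt t$. Let $(a,b)$ attain the minimum in (\ref{Psi}), and put $A_*=\mathrm{diag}(aI_n,bI_p)$. This matrix commutes with $M$. In a common orthonormal eigenbasis, $A(s)=M^{1-s}A_*^s$ is diagonal, with entries $\lambda_i(s)$ that are exponential functions of $s$. In this basis,
\[
\tr\big(A(s)\mathcal S(A(s))\big)=\sum_{\alpha,i,j}(K_\alpha)_{ij}^2\lambda_i(s)\lambda_j(s).
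\]
It follows that $J_u(A(s))$ is convex in $s$. Its derivative at zero is $O(m^{3/2})$, by the gradient bound and $\|A'(0)\|=O(1)$. Thus $J_u(M)\le J_u(A_*)+O(m^{3/2})$. Finally,
\[
J_u(A_*)=n(a-1-\log a)+p(b-1-\log b)+tab\,|\Omega|/m\le p\Psi(c,t)+o(p),
\]
because $|\Omega|\le nm$.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{main}.}
\begin{proof}
We may assume $\eta\le1$. If the theorem fails, then along some sequence of $m$ the event $L_t(X)>\Psi(c,t)+\varepsilon$ has probability $\exp(-o(m^3\log m))$. Choose constants $\nu,\delta_0\in(0,1)$ with
\[
\nu\log(1+2ct/\nu)\le\varepsilon/8,\qquad\sqrt{40ct\delta_0/\eta}\le\varepsilon/8,
\]
and let $B=\max\{1,2c/\nu\}$ and $\Lambda_0=C_1\sqrt B/\delta_0$. We first reduce to the setting of the preceding lemmas.

Let $X'$ be $X$ with every column containing more than $Bm$ ones set to zero. At most $n/B\le\nu p$ columns are affected, and $X'$ is still $m^{-\eta}$-spread. Sample its ones at rate $\delta_0$. The Chernoff bound and Lemma \ref{tools}(b) show that every value of $X'$ has a subset $T$ with
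\[
|T|\le2\delta_0nm,\qquad\|X'-T/\delta_0\|\le\Lambda_0\sqrt m.
\]
There are at most $m^{9\delta_0nm}$ sets of cells of this size. Hence there is one nonrandom $T$ for which the event
\[
\mathcal E=\big\{L_t(X)>\Psi(c,t)+\varepsilon,\ \ \|X'-T/\delta_0\|\le\Lambda_0\sqrt m\big\}
\]
has probability at least $m^{-10\delta_0nm}$.

We restore spreadness by conditioning on a maximal set, as in Alweiss et al. (2021). Let $S$ be maximal under inclusion subject to
\[
\Pr(S\subseteq X'\mid\mathcal E)\ge m^{-\eta|S|/2}.
\]
The empty set qualifies. The left side is at most $m^{10\delta_0nm-\eta|S|}$, so $|S|\le20\delta_0nm/\eta$. Condition on $\mathcal E$ and on $S\subseteq X'$. By maximality, $\Omega=X'\setminus S$ is then $m^{-\eta/2}$-spread.

The matrix $Y=\Omega/\sqrt m$ is within $\Lambda_0$ in operator norm of the nonrandom matrix $Y_0=(T/\delta_0-S)/\sqrt m$. Since $\|Y\|_F^2\le n$, at most $\nu p$ singular values of $Y$ exceed $\sqrt B$. So at most $\nu p$ singular values of $Y_0$ exceed $\sqrt B+\Lambda_0$. Let $Q$ project onto the orthogonal complement of the corresponding right singular vectors of $Y_0$. Then $Q$ is nonrandom, $I-Q$ has rank at most $\nu p$, and
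\[
\|YQ\|\le\Lambda:=\sqrt B+2\Lambda_0.
\]
This is the required setting, with $\eta/2$ in place of $\eta$.

Choose a polynomial within $\varepsilon/8$ of $\log(1+tx)$ on $[0,\Lambda_1^2]$, and let $\ell\ge1$ be at least twice its degree. This is legitimate because $\Lambda_1$ does not depend on $\ell$. Fix an outcome satisfying Lemmas \ref{clusters} and \ref{cavity}. Applying Lemma \ref{tools}(a) to the removal of the columns, the removal of $S$, and the multiplication by $Q$ gives
\[
L_t(X)\le F(YQ)+3\varepsilon/8.
\]
The polynomial approximation, Lemma \ref{flip} and (\ref{tame}) give
\[
F(YQ)\le\E F(Y^\sigma Q)+2\varepsilon/8+o(1).
\]
Lemmas \ref{tools}(a) and \ref{dyson} give
\[
\E F(Y^\sigma Q)\le\Psi(c,t)+\varepsilon/8+o(1).
\]
Thus $L_t(X)\le\Psi(c,t)+3\varepsilon/4+o(1)$, which contradicts $\mathcal E$.
\end{proof}

\noindent\textbf{Proof of Lemma \ref{random}.}
\begin{proof}
Let $x$ be the edge indicator of a uniform circuit, let $z=x/\sqrt m$, and let $A$ be symmetric with $\|A\|\le1$. We first show that
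\begin{equation}\label{quad}
\E\,z^TAz=\tr A/p+O(1/m),\qquad\mathrm{Var}(z^TAz)=O(1/m).
\end{equation}
The mean follows from (\ref{spec}). If $x'$ arises by transposing two zones, at most four edges are replaced, and
\[
x'^TAx'-x^TAx=2\sum_{e\in x'\setminus x}(Ax')_e-2\sum_{e\in x\setminus x'}(Ax)_e+O(1).
\]
Each edge of $x$ is removed by at most $2m$ transpositions, $\|Ax\|^2\le m$, and $(x,x')$ is exchangeable. The expected squared differences therefore sum to $O(m^2)$ over all transpositions. The random transposition walk has spectral gap $2/(m-1)$ (Diaconis and Shahshahani, 1981), so $\mathrm{Var}(x^TAx)$ is at most $1/(2m)$ times this sum. This proves (\ref{quad}).

Let $X$ be the model matrix of a random design, and let $z_i$ be the rows of $X/\sqrt m$. For fixed $t$, put $G=(I+t\sum_iz_iz_i^T)^{-1}$, and let $G_i$ omit row $i$. By the Sherman--Morrison formula,
\[
p-\tr G=\sum_i\frac{tz_i^TG_iz_i}{1+tz_i^TG_iz_i},\qquad|\tr G-\tr G_i|\le1.
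\]
By (\ref{quad}), $b_m=\tr G/p$ satisfies $1-b_m=ctb_m/(1+tb_m)+o(1)$ in $L^1$. The limiting equation has a unique positive root, which is the value $b$ in (\ref{Psi}), so $b_m\to b$. Now $\partial_tL_t(X)=(1-b_m)/t\in[0,n/p]$ and $\partial_t\Psi=cab=(1-b)/t$. By dominated convergence, $L_t(X)\to\Psi(c,t)$ in probability. This step uses only $n/p\to c$. With (\ref{limit}) and (\ref{reduce}), it gives the upper bound.

For the lower bound, let $t_m=m/\rho$, and let $X_0$ consist of the first $n_0=\lfloor p(1-1/\log^2m)\rfloor$ rows. Let $\Pi_i$ project onto the orthogonal complement of $z_1,\dots,z_{i-1}$. Adding rows one at a time gives
\[
pL_{t_m}(X_0)\ge\sum_{i\le n_0}\log(1+t_mz_i^T\Pi_iz_i).
\]
By (\ref{quad}), $z_i^T\Pi_iz_i\ge1-i/p-m^{-1/4}$ except with probability $O(m^{-1/2})$. With probability tending to one, at most $pm^{-1/4}$ indices fail. All terms are nonnegative and $\int_0^1\log(1-s)\,ds=-1$, so $L_{t_m}(X_0)\ge\log t_m-1-o(1)$.

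For $t_m\ge t$, the function $\log((1+t_m\lambda)/(1+t\lambda))$ increases in $\lambda$. Hence
\[
L_{t_m}(X)-L_t(X)\ge L_{t_m}(X_0)-L_t(X_0).
\]
Since $L_t(X_0)\to\Psi(1,t)$, the equality in (\ref{reduce}) gives, in probability,
\[
\log\eff(D)\ge[\Psi(c,t)-\log(ct)]-[\Psi(1,t)-\log t+1]-o(1).
\]
As $t\to\infty$, the two brackets tend to $\log\psi(c)$ and $0$ by (\ref{limit}).
\end{proof}

\noindent\textbf{Proof of Lemma \ref{affine}.}
\begin{proof}
There is a prime $q\in[m-m^{0.6},m]$ for large $m$ (Baker et al., 2001). Label $q$ zones by $\mathbb F_q$. Choose one slope $a$ from each pair $\{a,a^{-1}\}$ with $a\ne0,\pm1$. For each such $a$ and each $f\in\mathbb F_q$, let $g(x)=f+a(x-f)$, and form the graph with edges $\{x,g(x)\}$, $x\ne f$. This gives $q(q-3)/2\le p$ graphs. Each has $q-1$ edges, forming $(q-1)/\mathrm{ord}(a)$ disjoint cycles.

Common edges of the graphs of $g$ and $g'$ correspond to solutions $x\ne f$ of $g(x)=g'(x)$ or $g(x)=g'^{-1}(x)$. Distinct graphs thus share at most two edges, and exactly two if both their slopes and their fixed points differ. The Gram matrix of the edge indicators is therefore $(q-3)I+2\mathbf 1\mathbf 1^T+E$, with $\|E\|_F^2=O(m^3)$.

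Turn each graph into a Hamiltonian circuit by joining its cycles and inserting the missing zones. The sum $\sum_a1/\mathrm{ord}(a)$ is at most the number of divisors of $q-1$, which is at most $2\sqrt q$. So $O(m^{2.6})$ entries change in total. Let $X_1$ be the resulting model matrix. By Mirsky's inequality, for each fixed $\varepsilon\in(0,1)$, all but $O(m^{1.6})$ of the $p$ eigenvalues of $X_1^TX_1/m$ are at least $1-\varepsilon$.

Use each circuit $c$ times, and fill the remaining runs arbitrarily. By (\ref{reduce}),
\[
\log\eff(D)\ge\log(1-\varepsilon)-O(m^{-0.4}\log m)-o(1).
\]
Since $\varepsilon$ is arbitrary, the efficiency tends to one.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{swap}.}
\begin{proof}
Assume $\eta\le1$. Let $D$ be a most efficient design within $m^{4-\eta}$ exchanges of $D^{(0)}$, with ties broken by a fixed rule, and put $w=m^{1-\eta/2}$. Each exchange moves two zones by one position. So there are at most $2m^{3-\eta/2}$ pairs of a row and a zone for which the zone has moved more than $w$ positions. Delete from $X_D$ the edges at these zones in these rows, and call the result $X$. By Lemma \ref{tools}(a), $L_t(X_D)=L_t(X)+o(1)$ uniformly, for fixed $t$.

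Every remaining edge joins two zones at cyclic distance at most $2w+1$ in the corresponding row of $D^{(0)}$. Consider $s$ prescribed edges in one row, forming $j$ disjoint nontrivial paths, so that $j\le m/2$ and $s\le m-j$. Reveal the cyclic position of one end of each path, and then the other positions along the paths. The probability that all $s$ edges join zones this close is at most
\[
\frac{(4w+2)^s}{(m-j)(m-j-1)\cdots(m-j-s+1)}\le\Big(\frac{2e(4w+2)}m\Big)^s.
\]
If the prescribed edges form a Hamiltonian circuit, omit one of them and use the same bound. No other nonempty set of edges can occur in a row of $X$. The rows of $D^{(0)}$ are independent, so $X$ is $m^{-\eta/3}$-spread for large $m$.

The result follows from Theorem \ref{main} and (\ref{reduce}), with $t$ chosen sufficiently large in (\ref{limit}).
\end{proof}

\noindent\textbf{Proof of Corollary \ref{algs}.}
\begin{proof}
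The returned design is at least as good as the first start, so Lemma \ref{random} gives the lower bound. The upper bound in (a) follows from Theorem \ref{swap} and a union bound over the starts.

For (b), assume $\eta\le1$. Every design satisfies $\rho^p\le\phi(D)\le(\rho+nm/p)^p$. Hence only $O(m^{4-\eta}\log m)$ exchanges can be accepted, and (a) applies with $\eta/2$.

For (c), the transition at step $s$ preserves the measure with density $(s+1)^{\eff(D)}$ relative to the law of a random design. These densities are at least one and are nondecreasing in $s$. By induction, the design after step $s$ has density at most $(s+1)^{\eff(D)}\le s+1$. By Theorem \ref{swap}, its efficiency exceeds $\psi(c)+\varepsilon$ with probability at most $(s+1)\exp(-\gamma m^3\log m)$. Summing over the steps and the starts completes the proof.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{constraints}.}
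\begin{proof}
(a) Ordering the zones uniformly within each slot gives a feasible design $D^{(0)}$ with the law of a random design. Lemma \ref{random} gives the lower bound. Let $Z$ be the number of pairs of zones that share a slot, summed over the days. Every feasible design is within $Z$ adjacent exchanges of $D^{(0)}$, and $\E Z\le np/W=O(m^{4-\eta})$. By Markov's inequality, $Z\le m^{4-\eta/2}$ with probability tending to one. Theorem \ref{swap} gives the upper bound.

(b) For an absolute constant $C$, a random graph with edge probability $C\log m/m$ is Hamiltonian with probability tending to one (P\'osa, 1976). The graph of open edges can be coupled to contain $\lfloor m^{1-\eta}/(C\log m)\rfloor$ independent graphs of this kind. It therefore fails to be Hamiltonian with probability $o(1/n)$, and a feasible design exists with probability tending to one.

On each day, choose a uniform open Hamiltonian circuit, or a uniform unrestricted circuit if there is none. By symmetry, these circuits are independent and uniform, so Lemma \ref{random} gives the lower bound.

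For the upper bound, let $X$ be the model matrix of a best feasible design, or zero if there is none. The event $S\subseteq X$ requires every cell of $S$ to be open, so $X$ is $m^{-\eta}$-spread. Theorem \ref{main}, (\ref{limit}) and (\ref{reduce}) complete the proof.
\end{proof}

\end{document}
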